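\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}
\begin{center}
{\Large\bf A short proof of oracle inequalities and outlier detection
consistency for the penalized weighted Huber-LASSO}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
This paper gives a short proof of the oracle inequalities of Li, Kong, Jiang
and Tu (2023) for the penalized weighted Huber-LASSO, in a corrected form. The
printed theorem holds only vacuously. We move its design conditions to the
covariates and add a lower bound on the prior weights of the regular
observations; some such bound is necessary. All three inequalities then follow
with the original tuning, rates, sample size scaling and confidence level. The
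proof bounds the loss from below by a single function that is free of the
weights, and its only outside tools are symmetrization and contraction. The
companion theorem on outlier detection is false as printed. We give
counterexamples and prove a corrected version in a few lines.

\section{Introduction}

A common way to detect outliers in regression is to give each observation its
own parameter and to penalize these parameters. She and Owen (2011) did so with
mean shifts and related the procedure to thresholding. Gao and Feng (2018) used
observation weights instead, with the absolute loss. Li, Kong, Jiang and Tu
(2023), hereafter LKJT, combined such weights with the adaptive Huber loss and
an $L_1$ penalty. Their main result on this penalized weighted Huber-LASSO
(PWHL) is a set of oracle inequalities (their Theorem 2), accompanied by a
theorem on detection consistency (their Theorem 1).

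The proof of the oracle inequalities in LKJT follows Sun, Zhou and Fan (2020).
It derives a cone condition and then imports three lemmas from that paper: a
comparison of Bregman divergences, a restricted strong convexity bound and a
gradient bound. For unweighted Huber regression, Fan, Guo and Jiang (2019) gave
a simpler argument without the first lemma. They allow dependent data but need
$n\gg s^2\log p$, where $s$ is the sparsity and $p$ the dimension, rather than
$n\gtrsim s\log p$. Both arguments rely on convexity, and the PWHL objective is
only bi-convex.

We give a direct argument under the scaling $n\gtrsim s\log(p+n)$. It needs no
cone condition, none of the three lemmas, and no concentration inequality of
Bernstein or Talagrand type. Its ingredients have known sources. Rescaling the
error to the boundary of a small set and then applying symmetrization and
contraction is the method of van de Geer (2008). Lipschitz truncations of the
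square were used for curvature bounds by Negahban et al.\ (2012) and Loh
(2017). Chinot (2020) controlled outlying terms by the Lipschitz constant of
the loss. That constant diverges here, so we use the slope at the true error
instead. Our contribution is to combine these ideas in one lower bound that is
valid for all values of the outliers' weights.

The results below are corrections of the printed statements, and this cannot be
avoided. Theorem 1 of LKJT is false. Their Theorem 2 is true if its unspecified
sample size constant is chosen so that the hypotheses are never met, and it is
false as soon as they are met by a model with a nonzero signal and $p+n>3$.
Every change to the hypotheses is stated explicitly.

Section 2 sets up the estimator. Section 3 states the results, Section 4 shows
why the corrections are needed, and Section 5 concludes. Proofs are in
Appendix A.

\section{Methodology}

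Let $y_i=x_i^\top\beta^*+\varepsilon_i$ for $i=1,\dots,n$, where
$\beta^*\in\mathbb R^p$ has $d$ nonzero entries. A fixed vector
$w^*\in(0,1]^n$ defines the outlier set $\cO=\{i:w_i^*<1\}$. Put $q=|\cO|$,
$s=d+q$ and $N=p+n$, and assume $s\ge1$. For $\tau>0$, which is $\alpha^{-1}$
in LKJT, let
\[
\psi(u)=\operatorname{sign}(u)\min(|u|,\tau),\qquad
\rho(u)=\int_0^u\psi(t)\,dt .
\]
Thus $2\rho$ is their Huber loss $\ell_\alpha$. The PWHL estimator
$(\widehat\beta,\widehat w)$ is any minimizer of
\begin{equation}\label{obj}
F(\beta,w)=\sum_{i=1}^n\bigl\{\rho\bigl(w_i(y_i-x_i^\top\beta)\bigr)
+a_i(1-w_i)\bigr\}+\Lambda\|\beta\|_1,\qquad w\in[0,1]^n ,
\end{equation}
and observation $i$ is \emph{flagged} if $\widehat w_i<1$.

LKJT use two scalings, both built from prior weights $\varpi_i>0$ and tuning
parameters $\mu,\lambda>0$. Their definition and their detection theorem have
$a_i=\mu\varpi_i$ and $\Lambda=\lambda$. Their oracle inequalities calibrate
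$\lambda$ for the averaged loss, as in Sun et al.\ (2020) and in their own
Appendix C, which means $a_i=n\mu\varpi_i$ and $\Lambda=n\lambda$. We use the
first scaling in Section 3.1 and the second in Section 3.2.

For fixed $\beta$, minimization over $w$ separates into scalar problems. We
call it the \emph{weight step} at $\beta$.

\medskip\noindent{\bf Lemma 1.}
{\it Let $a>0$ and let $\widehat w$ minimize $\rho(wr)+a(1-w)$ over $[0,1]$.
Then $\widehat w>0$, and
\begin{equation}\label{thr}
|r|<\frac a{2\tau}\ \Longrightarrow\ \widehat w=1,\qquad\quad
|r|>\sqrt a+\frac a\tau\ \Longrightarrow\ \widehat w<1 .
\end{equation}
If $\widehat w<1$, the minimum exceeds $a/2$. The implications \eqref{thr} also
hold for the rule in Algorithm 1 of LKJT, which flags when $2\rho(r)>a$.}

\section{Theoretical results}

\subsection{Outlier detection consistency}

As in the proof given by LKJT, let $\widehat\cO$ be the set flagged by the
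weight step at an initial estimate $\widetilde\beta$. Let $q\ge1$. Their
conditions are as follows.

\medskip
C1. The errors are i.i.d., centered and sub-Gaussian with variance proxy
$\sigma^2$.

C2. With probability tending to one, $\varpi_i\le\underline\varpi$ for all
$i\in\cO$ and $\varpi_i\ge\overline\varpi$ for all $i\notin\cO$, where
$\underline\varpi$ and $\overline\varpi$ are positive sequences.

C3. (i) $q\mu\underline\varpi/\tau\to0$ and $q\tau\to0$;
(ii) $\mu\overline\varpi/(\tau\sqrt{\log n})\to\infty$.

\medskip\noindent
With $l=\max_{i,j}|x_{ij}|$, they also assume
\begin{equation}\label{init}
P\Bigl(l\sqrt p\,\|\widetilde\beta-\beta^*\|_2>
\frac{\mu}{2\tau}\max\{\overline\varpi/2,\underline\varpi\}\Bigr)\to0 .
\end{equation}

\noindent{\bf Theorem 1.}
{\it Under C1--C3 and \eqref{init}, $P(\widehat\cO\subseteq\cO)\to1$. Moreover,
$P(\widehat\cO=\cO)\to1$ if, for some constant $B$, either

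(a) $P(|\varepsilon_1|\le t)\le Bt$ for all $t>0$, and \eqref{init} holds with
$\min$ in place of $\max$; or

(b) $\varepsilon_1$ has a density bounded by $B$, and $\varepsilon_i$ is
independent of $x_i^\top(\widetilde\beta-\beta^*)$ for each $i\in\cO$.}

\medskip
LKJT claim $P(\widehat\cO=\cO)\to1$ without (a) or (b). Their proof uses both
parts of (a), and Section 4.1 shows that neither part can be deleted. Case (b)
keeps \eqref{init} as printed.

\subsection{Non-asymptotic oracle inequalities}

LKJT state their bounds in terms of
\[
\theta=\Bigl(\beta,\ \frac\mu\lambda\bigl(\varpi_i(1-w_i)\bigr)_{i\le n}\Bigr),
\qquad
z_i=\Bigl(x_i,\ \frac{\lambda\varepsilon_i}{\mu\varpi_i}\,\mathbf e_i\Bigr),
\qquad
\Sigma=\frac1n\sum_{i=1}^n\E z_iz_i^\top ,
\]
where $\mathbf e_i$ is the $i$th coordinate vector of $\mathbb R^n$. Their
Condition C5 says that $\Sigma$ has least eigenvalue $\kappa_l>0$. Their C6,
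for unit vectors $u$, says that
$P(|u^\top\Sigma^{-1/2}z_i|\ge t)\le2e^{-t^2/M^2}$. We impose these two
conditions on the covariates only. Write
\[
G=\E x_1x_1^\top,\qquad \|v\|_G^2=v^\top Gv,\qquad
\smax^2=\max_jG_{jj},\qquad b=\frac{\log N}{n}.
\]

C4$'$. The pairs $(x_i,\varepsilon_i)$ are i.i.d. For some $\delta\in(0,1]$ and
$\tau_0>0$, almost surely $\E(\varepsilon_i\mid x_i)=0$ and
$\E(|\varepsilon_i|^{1+\delta}\mid x_i)\le\tau_0^{1+\delta}$.

C5$'$. The least eigenvalue $\kappa$ of $G$ is positive.

C6$'$. $P(|x_1^\top v|\ge t)\le2e^{-t^2/M^2}$ whenever $\|v\|_G=1$ and $t>0$.

C7$'$. $\tau=\tau_0\,b^{-1/(1+\delta)}$.

C8$'$. $\lambda=2L\smax\tau b=2L\smax\tau_0\,b^{\delta/(1+\delta)}$, where
$L=(2\sqrt2+1)M+1$.

\medskip\noindent{\bf Remark 1.}
These conditions follow from C4--C8 of LKJT, with $\tau_0=\alpha_0^{-1}$, the
same $M$, and $\kappa\ge\kappa_l$. Indeed, $G$ is a principal block of
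$\Sigma$, and C6$'$ is the case $u=\Sigma^{1/2}(v,0)$ of C6. LKJT bound the
average of the conditional moments by $\tau_0^{1+\delta}$. For i.i.d.\ data, an
almost sure bound on the average is a bound on each term. The formulas for
$\tau$ and $\lambda$ are theirs, and for $\delta>1$ theirs reduce to the case
$\delta=1$.

\medskip\noindent{\bf Theorem 2.}
{\it There is an absolute constant $C_0$ with the following property. Suppose
that C4$'$--C8$'$ hold and that $n\ge C_0M^6\smax^2\kappa^{-1}s\log N$. Then,
with probability at least $1-2N^{-1}-2N^{-2}$, every pair
$(\beta,w)\in\mathbb R^p\times[0,1]^n$ such that
\begin{equation}\label{pair}
w_i=1\ \text{ for all } i\notin\cO
\qquad\text{and}\qquad F(\beta,w)\le F(\beta^*,w)
\end{equation}
satisfies}
\begin{equation}\label{main}
\|\beta-\beta^*\|_G^2+4\lambda\|\beta-\beta^*\|_1\le10^4\lambda^2s/\kappa .
\end{equation}

The errors need not be sub-Gaussian here, and the weights on $\cO$ may depend
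on the data in any way. In particular, \eqref{main} covers any $\beta$-update
of the alternating algorithm whose current weights flag no index outside $\cO$.
For the joint minimizer, one more condition ensures \eqref{pair}.

\medskip\noindent{\bf Corollary 1.}
{\it In addition, let the errors be sub-Gaussian with variance proxy
$\sigma^2$, as in C4 of LKJT, and not identically zero. Let the prior weights
be nonrandom, with
\begin{equation}\label{sep}
\mu\varpi_i\ge6\sigma^2+2\lambda\|\beta^*\|_1\qquad\text{for all }i\notin\cO .
\end{equation}
Then, with probability at least $1-3N^{-1}$, every minimizer of \eqref{obj}
satisfies \eqref{main} and}
\begin{align}
\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|_2
&\le100\lambda\sqrt{s/\kappa}+\sigma\sqrt{q/n}
\le101\,\lambda\sqrt{s/\kappa_l},\label{o1}\\
\|\widehat\beta-\beta^*\|_1+\|\widehat w-w^*\|_1
&\le\Bigl(2500+\frac{\lambda}{36n\sigma^2}\Bigr)\lambda s/\kappa_l,\label{o2}\\
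\|\widehat\beta-\beta^*\|_2+\|\widehat w-w^*\|_2
&\le\Bigl(\frac{100}{\sqrt\kappa}+\frac1{6\sigma\sqrt n}\Bigr)
\lambda\sqrt{s/\kappa_l}.\label{o3}
\end{align}

Since $\lambda\le12M\smax\tau_0b^{\delta/(1+\delta)}$, these are inequalities
(8)--(10) of LKJT. The constant in the first is absolute, and those in the
other two are bounded in $n$ when $M,\smax,\kappa,\sigma,\tau_0$ are fixed. We
have not optimized any constant, and the proof gives a very large $C_0$.

\medskip\noindent{\bf Remark 2.}
The bounds \eqref{o2} and \eqref{o3} do not make $\widehat w$ consistent,
because $\kappa_l\le\lambda^2/(36n\sigma^2)$. No bound could, since the values
of $w^*$ on $\cO$ do not enter the law of the data. The informative statements
are \eqref{main} and the first inequality in \eqref{o1}.

\section{Counterexamples}

\subsection{The printed detection theorem}

Take $\beta^*=0$, $\cO=\{1\}$, $\mu=1$, $\tau=1/n$, $\varpi_1=n^{-2}$ and
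$\varpi_i=1$ for $i>1$, with errors independent of the covariates. Then C2 and
C3 hold, and the threshold in \eqref{init} is $n/4$. Each case below also
satisfies C1 and \eqref{init}.

Case 1. Let $p=1$, let the $x_i$ be random signs, and let the errors be uniform
on $\{-1,0,1\}$. Take $\widetilde\beta=0$ and $\lambda=2$. The sum in
\eqref{obj} is $1$-Lipschitz in $\beta$, so $\widehat\beta=0$ as well.
Observation 1 is missed whenever $\varepsilon_1=0$. Hence
$P(\widehat\cO=\cO)\le2/3$, both for the weight step and for the joint
minimizer.

Case 2. Keep this design, and take standard normal errors and
$\widetilde\beta=x_1y_1$. Then $|\widetilde\beta|=|\varepsilon_1|=O_P(1)$. The
first residual is zero, so the weight step never flags observation 1.

Case 3. Let $p=n$, let the design matrix $X$ and the errors have independent
standard normal entries, and take $\widetilde\beta=0$. The hypotheses do not
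restrict $\lambda$, so choose it so small that
$P(\lambda\|X^{-1}y\|_1\le n^{-2}/2)\to1$. On this event
$F(X^{-1}y,\mathbf 1)\le\min_ia_i/2$, and by Lemma 1 the joint minimizer flags
nothing. This is why Theorem 1 is stated for the weight step.

\subsection{The printed oracle inequalities}

As printed, C6 has the bound $2\exp(-t^2\|u\|_2^2/M^2)$ for all $u$. Letting
$\|u\|_2\to\infty$ gives $z_i=0$, which contradicts C5. Restricting C6 to unit
vectors, as we did above, does not remove the problem.

\medskip\noindent{\bf Proposition 1.}
{\it (a) Conditions C5 and C6 force $M^2\ge n/2$.
(b) For any data, $\|\widehat\beta\|_1\le(\mu/\lambda)\sum_i\varpi_i$.}

\medskip
Theorem 2 of LKJT assumes $n\ge C(M,\smax,\kappa_l)\,s\log N$ for an
unspecified function $C$. By (a), this never holds for $C=3M^2$, which proves
the printed theorem vacuously. Suppose instead that $C$ is chosen so that some
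model with $\beta^*\ne0$, $N>3$ and fixed prior weights meets the hypotheses.
They still hold after $\beta^*$ is multiplied by a large number. By (b), the
error then surely exceeds any bound that does not involve the size of
$\beta^*$. The same reasoning applies under C4$'$--C8$'$, so a condition that
links the prior weights to $\beta^*$, such as \eqref{sep}, is necessary.

\section{Conclusions}

The oracle inequalities for PWHL follow from one lower bound on the loss that
does not involve the weights, and detection consistency follows from the
thresholds \eqref{thr}. Two limitations remain. First, \eqref{sep} constrains
each regular prior weight, whereas Proposition 1 only forces their sum to be
large, so we do not claim that \eqref{sep} is sharp. Second, in the model of
LKJT all errors have the same law. Theorem 1 therefore shows that the weight
step preserves a correct prior classification, not that it discovers
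contamination.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Chinot, G. (2020). ERM and RERM are optimal estimators for regression problems
when malicious outliers corrupt the labels. {\it Electron. J. Stat.} 14.
arXiv:1910.10923.

Fan, J., Guo, Y. and Jiang, B. (2019). Adaptive Huber regression on
Markov-dependent data. arXiv:1904.09027.

Gao, X. and Feng, Y. (2018). Penalized weighted least absolute deviation
regression. {\it Stat. Interface} 11, 79--89.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}.
Springer.

Li, J., Kong, L., Jiang, B. and Tu, W. (2023). High-dimensional outlier
detection and variable selection via adaptive weighted mean regression.
arXiv:2306.13850.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for
high-dimensional robust M-estimators. {\it Ann. Statist.} 45, 866--896.

Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified
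framework for high-dimensional analysis of M-estimators with decomposable
regularizers. {\it Statist. Sci.} 27, 538--557.

She, Y. and Owen, A. (2011). Outlier detection using nonconvex penalized
regression. {\it J. Amer. Statist. Assoc.} 106, 626--639.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression.
{\it J. Amer. Statist. Assoc.} 115, 254--265.

van de Geer, S. (2008). High-dimensional generalized linear models and the
lasso. {\it Ann. Statist.} 36, 614--645.

van der Vaart, A. and Wellner, J. (1996). {\it Weak Convergence and Empirical
Processes}. Springer.

\endgroup

\appendix
\section{Proof of Theorems}

\noindent{\bf Proof of Lemma 1.}
The function is convex, with derivative $|r|\psi(w|r|)-a$. This equals $-a$ at
$w=0$, so $\widehat w>0$. At $w=1$ it equals $|r|\min(|r|,\tau)-a$. Since
$|r|\min(|r|,\tau)\le2\rho(r)\le2\tau|r|$, we obtain \eqref{thr} for both
rules. If $\widehat w<1$, the derivative vanishes at $\widehat w$. Then
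$\rho(u)\ge u\psi(u)/2$ gives $\rho(\widehat wr)\ge a\widehat w/2$, so the
minimum is at least $a(1-\widehat w/2)>a/2$. \qed

\bigskip\noindent{\bf Proof of Theorem 1.}
Put $\underline a=\mu\underline\varpi$, $\overline a=\mu\overline\varpi$ and
$h=\sqrt{\underline a}+\underline a/\tau$. Since
$2\sqrt{\underline a}\le\tau+\underline a/\tau$, C3 gives $qh\to0$. It also
gives $\underline\varpi\le\overline\varpi/2$ for large $n$. The residuals are
$\varepsilon_i-u_i$, where $u_i=x_i^\top(\widetilde\beta-\beta^*)$ satisfies
$|u_i|\le l\sqrt p\,\|\widetilde\beta-\beta^*\|_2$.

By \eqref{init}, $\max_i|u_i|\le\overline a/(4\tau)$ with probability tending
to one. By C1 and C3(ii),
\[
P\bigl(\max_i|\varepsilon_i|\ge\overline a/(4\tau)\bigr)
\le2n\exp\{-\overline a^2/(32\tau^2\sigma^2)\}\to0 .
\]
Hence C2 and \eqref{thr} give $P(\widehat\cO\subseteq\cO)\to1$.

On the event in C2, an index $i\in\cO$ can be missed only if
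$|\varepsilon_i-u_i|\le h$. In case (b), this happens for some $i\in\cO$ with
probability at most $2Bqh$. In case (a), $\max_i|u_i|\le h$ with probability
tending to one, and $P(\min_{i\in\cO}|\varepsilon_i|\le2h)\le2Bqh$. As
$qh\to0$, the result follows. \qed

\bigskip\noindent{\bf Proof of Theorem 2.}
Put
\[
R=100\lambda\sqrt{s/\kappa},\qquad A=3M^2R,\qquad
m(t)=2t\int_0^\infty e^{tu-u^2}\,du .
\]
Integrating the tail in C6$'$ gives $1\le2M^2$ and
$\E(x_1^\top v)^4\le4M^4\|v\|_G^4$. In particular $3.8M\le L\le6M$. Since
$\kappa\le\smax^2$, each of $b$, $q/n$ and
$A^2/(\tau^2b)=600^2M^4L^2\smax^2sb/\kappa$ is at most an absolute multiple of
$1/C_0$. We fix $C_0$ so that
\begin{equation}\label{small}
b\le1/8,\qquad q\le n/2,\qquad A\le\tau/2,\qquad
m(17)\,(nA^2/\tau^2+qb)\le\log N .
\end{equation}

\emph{Step 1: an exponential moment.}
Let $g_{ij}=x_{ij}/(M\smax)$, so that $P(|g_{ij}|\ge u)\le2e^{-u^2}$. Suppose
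that $|\xi|\le1$ and that $|\E(\xi\mid x_i)|$ and $\E(\xi^2\mid x_i)$ are both
at most a constant $\eta$. The power series gives
$e^{y\xi}\le1+y\xi+\xi^2(e^{|y|}-1-|y|)$. Conditioning on $x_i$, we get for
$t>0$
\begin{equation}\label{mgf}
\E e^{\pm t\xi g_{ij}}\le1+\eta\,\E(e^{t|g_{ij}|}-1)\le e^{\eta\,m(t)} .
\end{equation}
For $\xi=\psi(\varepsilon_i)/\tau$ we may take $\eta=b$, by C4$'$ and C7$'$,
because $\xi^2$ and $|\xi-\varepsilon_i/\tau|$ are both at most
$|\varepsilon_i/\tau|^{1+\delta}$. Also $m(1)\le e^{1/4}(1+\sqrt\pi)<3.6$. By
Markov's inequality and a union bound, outside an event of probability
$2pN^{3.6-5.6}\le2/N$,
\begin{equation}\label{grad}
\Bigl\|\frac1n\sum_{i\notin\cO}\psi(\varepsilon_i)x_i\Bigr\|_\infty
\le5.6M\smax\tau b\le\frac{3\lambda}4 .
\end{equation}

\emph{Step 2: a lower bound free of the weights.}
Define $Q(v)=n^{-1}\sum_if_i(x_i^\top v)$, where
\[
f_i(u)=\begin{cases}
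\frac12\min(u^2,A|u|)\,I\{|\varepsilon_i|\le\tau/2\},&i\notin\cO,\\[2pt]
-|\psi(\varepsilon_i)u|,&i\in\cO .
\end{cases}
\]
For $i\notin\cO$, the function
$\rho(\varepsilon_i-u)-\rho(\varepsilon_i)+\psi(\varepsilon_i)u$ is convex and
nonnegative. When $|\varepsilon_i|\le\tau/2$ it equals $u^2/2$ on $[-A,A]$, so
in all cases it is at least $f_i(u)$. For $i\in\cO$ and any $w_i\in[0,1]$,
convexity gives
\[
\rho(w_i(\varepsilon_i-u))-\rho(w_i\varepsilon_i)
\ge-w_i\psi(w_i\varepsilon_i)u\ge f_i(u).
\]
Now let $(\beta,w)$ satisfy \eqref{pair} and put $v=\beta-\beta^*$. Since
$\beta^*$ has $d$ nonzero entries,
$\|\beta\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt{d/\kappa}\,\|v\|_G$. Inserting
these bounds and \eqref{grad} into $F(\beta,w)-F(\beta^*,w)\le0$ gives
\begin{equation}\label{basic}
Q(v)+\frac\lambda4\|v\|_1\le\frac R{50}\|v\|_G .
\end{equation}
Since $Q(tv)\le tQ(v)$ for $0\le t\le1$, each such $tv$ satisfies
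\eqref{basic} too. It therefore suffices to show that \eqref{basic} fails at
every point of
\[
T=\{v:\ \|v\|_G^2+4\lambda\|v\|_1=R^2\}.
\]

\emph{Step 3: the mean of $Q$ on $T$.}
By Markov's inequality, $P(|\varepsilon_i|>\tau/2\mid x_i)\le4b\le1/2$. Also
$\min(u^2,A|u|)\ge u^2-u^4/A^2$. For $v\in T$ and $i\notin\cO$ it follows that
\[
\E f_i(x_i^\top v)\ge\tfrac14\bigl(\|v\|_G^2-4M^4\|v\|_G^4/A^2\bigr)
\ge\|v\|_G^2/8 .
\]
For $i\in\cO$ we have $\E f_i(x_i^\top v)\ge-\tau_0R$, because
$\E(|\varepsilon_i|\mid x_i)\le\tau_0$. Moreover
$q\tau_0/n\le2\tau_0\sqrt{sb}\le\lambda\sqrt{s/\kappa}=R/100$. As $q\le n/2$,
\begin{equation}\label{mean}
\E Q(v)+\frac\lambda4\|v\|_1\ge\frac{R^2}{16}-\frac{R^2}{100}
\qquad\text{for }v\in T .
\end{equation}

\emph{Step 4: the fluctuation of $Q$ on $T$.}
Let $Z=\sup_T|Q-\E Q|$, and let $\zeta_1,\dots,\zeta_n$ be random signs,
independent of each other and of the data. Put $c_i=A$ for $i\notin\cO$ and
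$c_i=\psi(\varepsilon_i)$ for $i\in\cO$. Then $f_i(u)=\phi_i(c_iu)$, where
$\phi_i$ is $1$-Lipschitz and $\phi_i(0)=0$. For every convex increasing
$\Phi$,
\[
\E\Phi(nZ)\le\E\Phi\Bigl(2\sup_{v\in T}
\Bigl|\sum_i\zeta_i\phi_i(c_ix_i^\top v)\Bigr|\Bigr)
\le\E\Phi\Bigl(4\sup_{v\in T}\Bigl|\sum_i\zeta_ic_ix_i^\top v\Bigr|\Bigr).
\]
The first inequality is symmetrization for sums of independent processes (van
der Vaart and Wellner, 1996, Lemma 2.3.6). The second is the contraction
inequality for $1$-Lipschitz maps that vanish at zero (Ledoux and Talagrand,
1991, Theorem 4.12), applied conditionally on the data.

Take $\Phi(z)=\exp(128bz/R^2)$. On $T$ we have $\|v\|_1\le R^2/(4\lambda)$, and
C8$'$ gives $128b/\lambda\le17/(M\smax\tau)$. Apply \eqref{mgf} to
$\xi=\zeta_ic_i/\tau$, with $\eta=A^2/\tau^2$ for $i\notin\cO$ and $\eta=b$ for
$i\in\cO$. By \eqref{small},
\[
\E\Phi(nZ)\le\E\exp\Bigl(17\max_j\Bigl|\sum_i\frac{\zeta_ic_i}\tau
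g_{ij}\Bigr|\Bigr)\le2p\,e^{m(17)(nA^2/\tau^2+qb)}\le2pN .
\]
Since $\Phi(nR^2/32)=N^4$, Markov's inequality gives $P(Z>R^2/32)\le2N^{-2}$.

When $Z\le R^2/32$, \eqref{mean} shows that the left side of \eqref{basic} is
at least $R^2/32-R^2/100>R^2/50$ on $T$. The right side is at most $R^2/50$
there. So \eqref{basic} fails on $T$, as required. \qed

\bigskip\noindent{\bf Proof of Corollary 1.}
Sub-Gaussian errors satisfy $\E e^{\varepsilon_i^2/(4\sigma^2)}\le\sqrt2$.
Hence $\sum_i\varepsilon_i^2\le6n\sigma^2$ outside an event of probability
$e^{-n}\le N^{-8}$. By \eqref{sep} we then have
\[
F(\widehat\beta,\widehat w)\le F(\beta^*,\mathbf 1)
\le3n\sigma^2+n\lambda\|\beta^*\|_1\le\min_{i\notin\cO}a_i/2 .
\]
All terms of $F$ are nonnegative, so Lemma 1 gives $\widehat w_i=1$ for
$i\notin\cO$. Thus \eqref{pair} holds and Theorem 2 applies. The total failure
probability is at most $2N^{-1}+2N^{-2}+N^{-8}\le3N^{-1}$, since $b\le1/8$
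forces $N>5$.

Because $\E(\varepsilon_i\mid x_i)=0$, the matrix $\Sigma$ is block diagonal,
with blocks $G$ and
$\operatorname{diag}\{\lambda^2\E\varepsilon_1^2/(n\mu^2\varpi_i^2)\}$. Using
$\E\varepsilon_1^2\le\sigma^2$ and \eqref{sep}, we get
\[
\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|_2^2
\le\|\widehat\beta-\beta^*\|_G^2+\frac{\sigma^2}n\|\widehat w-w^*\|_2^2,
\qquad
\kappa_l\le\min\Bigl\{\kappa,\frac{\lambda^2}{36n\sigma^2}\Bigr\}.
\]
The vector $\widehat w-w^*$ has at most $q$ nonzero entries, each in $[-1,1]$.
Together with \eqref{main} and $\|v\|_2\le\|v\|_G/\sqrt\kappa$, this gives
\eqref{o1}--\eqref{o3}. \qed

\bigskip\noindent{\bf Proof of Proposition 1.}
(a) Let $k=p+1$. Only $z_1$ has a nonzero $k$th coordinate, so
$\E z_{1k}^2=n\Sigma_{kk}$. Let $u$ be the $k$th column of $\Sigma^{1/2}$
divided by $\Sigma_{kk}^{1/2}$. This is a unit vector, and
$u^\top\Sigma^{-1/2}z_1=z_{1k}/\Sigma_{kk}^{1/2}$ has second moment $n$. By C6,
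that moment is at most $2M^2$.

(b) We have
$\Lambda\|\widehat\beta\|_1\le F(\widehat\beta,\widehat w)\le F(0,0)=\sum_ia_i$,
and $a_i/\Lambda=\mu\varpi_i/\lambda$ in both scalings. \qed

\end{document}
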